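\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\title{Deterministic approximate motif counting\\ via greedy halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximate counting of graphlets, the connected induced $k$-node subgraphs of a graph with $n$ nodes and $m$ edges.
The algorithms that scale to large graphs rely on random sampling.
The deterministic alternatives come from graph regularity and have error $\epsilon n^k$, which on a sparse graph can exceed every count.
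We show that randomness is not needed.
Our main result is a deterministic algorithm that, on every graph, estimates all graphlet counts with total error at most $\epsilon$ times the number of graphlets.
It runs in time $2^{O(k^2)}\epsilon^{-O(1)}(n+m)\log n$, where the exponent of $\epsilon$ does not depend on $k$.
A second algorithm, near-quadratic in the size of the graph for fixed $k$ and $\epsilon$, reaches rare graphlets: its error is $\epsilon$ times the number of copies of any chosen spanning tree of the graphlet.
As consequences, we derandomize the approximation scheme of Jerrum and Meeks, and for fixed $k$ and $\epsilon$ we maintain the estimates of the first algorithm under edge insertions and deletions in deterministic amortized time $O(\log n)$.
\end{abstract}

\section{Introduction}
A common way to summarize a network is to list how often each connected $k$-node graph occurs in it as an induced subgraph.
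These patterns are called \emph{graphlets} or \emph{motifs}.
Exact counting is believed to require time $n^{\Omega(k)}$, and computing just the total number of graphlets is \#W[1]-hard~\cite{JM}.
One therefore settles for estimates, and the estimates come from sampling.

A very successful sampling framework is built on color coding~\cite{AYZ,BCKLP}.
A dynamic program counts the colorful trees of the graph, and its table is then used to draw random trees and inspect the graphlets they span.
Bressan, Leucci and Panconesi~\cite{BLP} brought this method to graphs with billions of edges, and it gives two kinds of guarantee.
With uniform sampling, the error on each count is a small fraction of the total number of graphlets.
Their adaptive scheme, AGS, also chooses the \emph{shape} of the sampled tree.
The error on a graphlet then scales with the number of copies of one of its spanning trees, which can be far smaller.

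Both guarantees hold only with some probability, and the output comes with no certificate.
Where exact counting is out of reach, the experiments of~\cite{BLP} use averages of further runs as reference values, and later work takes the output of the same software as its ground truth~\cite{BCKS}.
This raises the question of whether the guarantees can be met with certainty.
It is known how to derandomize the coloring~\cite{AG}.
The difficulty is the sampling.
Which graphlet a tree spans depends on all $\binom k2$ pairs of its nodes, and a dynamic program over the tree sees only $k-1$ of them.
Even for $k=3$, where the task is to approximate the clustering coefficient to additive error $\epsilon$, we know of no earlier deterministic algorithm that takes near-linear time on all graphs.

\subsection{Our results}
Let $G$ be a simple graph with $n$ nodes and $m$ edges, let $k\ge2$, and let $\epsilon\in(0,1/2]$.
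We write $g_H$ for the number of induced copies of $H$ in $G$, and $g$ for the sum of $g_H$ over all connected $k$-node graphs $H$ up to isomorphism.
All constants hidden in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:all}
There is a deterministic algorithm that, in time $2^{O(k^2)}\epsilon^{-O(1)}(n+m)\log n$, computes a number $\hat g_H$ for every connected $k$-node graph $H$ so that
\[
\sum_H|\hat g_H-g_H|\le\epsilon g .
\]
\end{theorem}

In particular, the algorithm approximates $g$ within a factor $1\pm\epsilon$ and, if $g>0$, the graphlet distribution within $\ell_1$ distance $O(\epsilon)$.
The output itself has $2^{\Theta(k^2)}$ entries.
For the homomorphisms of a single pattern, the time is polynomial in $k$ too.
Let $d_v$ be the degree of $v$ and let $D_k=\sum_v d_v^{k-1}$.

\begin{theorem}\label{thm:hom}
There is a deterministic algorithm that, given a connected $k$-node graph $F$, computes the number of homomorphisms from $F$ to $G$ within additive error $\epsilon D_k$ in time $(k/\epsilon)^{O(1)}(n+m)\log n$.
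\end{theorem}

The next theorem is a deterministic counterpart of AGS.
Let $t_T$ be the number of copies of $T$ in $G$, induced or not.

\begin{theorem}\label{thm:rare}
Let $H$ be a $k$-node graph and $T$ a spanning subgraph of $H$.
One can deterministically compute $\hat g_H$ with $|\hat g_H-g_H|\le\epsilon\, t_T$
\begin{enumerate}
\item[(a)] in time $k^{O(k)}\epsilon^{-O(1)}(n+m)^2\log^{O(1)}n$, if $T$ is a tree;
\item[(b)] in time $k^{O(k)}\epsilon^{-O(1)}n^{O(w+1)}$, if $T$ has treewidth at most $w$.
\end{enumerate}
If $g_H>0$, then $g_H$ can be approximated within a factor $1\pm\epsilon$ in the same bounds with $\epsilon$ replaced by $\epsilon g_H/t_T$. This ratio need not be known in advance.
\end{theorem}

Jerrum and Meeks~\cite{JM} gave a randomized approximation scheme for counting the induced subgraphs that have a monotone property whose minimal graphs have bounded treewidth.
Examples are being connected, Hamiltonian or non-bipartite.
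We obtain a deterministic one.

\begin{corollary}\label{cor:jm}
Let $\mathcal P$ be a given family of graphs on $\{1,\dots,k\}$ that is closed under adding edges and whose edge-minimal members have treewidth at most $w$.
The number of $k$-tuples of distinct nodes of $G$ that induce a member of $\mathcal P$ can be approximated within a factor $1\pm\epsilon$ in deterministic time $2^{O(k^2)}\epsilon^{-O(1)}n^{O(w+1)}$.
\end{corollary}

Finally, the authors of~\cite{BLP} ask about graphs that change over time.
We answer this for the guarantee of Theorem~\ref{thm:all}.
As the algorithm is deterministic, the updates may depend on its earlier outputs.

\begin{theorem}\label{thm:dyn}
Starting from the empty graph on $n$ nodes, estimates as in Theorem~\ref{thm:all} can be maintained deterministically under edge insertions and deletions, in amortized time $2^{O(k^3)}\epsilon^{-O(k)}\log n$ per update.
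\end{theorem}

\textbf{Technical contributions.}
There are two ingredients.
The first is a table of trees whose cells hold, next to each count, a short list of representative copies.
Regard a partial copy as the indicator function of its compatible completions.
This vector has up to $n^{k-1}$ coordinates, but it is a product of functions of one node each.
Hence the inner product of two such vectors can be computed exactly by dynamic programming.
Inner products are all one needs to discard half of a list while almost preserving its average.

Each inner product costs a pass over the graph, so this takes quadratic time.
The second ingredient removes that cost.
Imagine that all degrees are close to $d$.
Keeping each node with probability $C/d$, for a large constant $C$, would leave a graph of constant average degree, in which counting is local.
We find such a subset deterministically, again by repeated halving.
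Comparing all pairs of nodes with a common neighbor would take time $md$.
We show that it is enough to color the nodes with almost $d$ colors and to compare only nodes of the same color.
The loss in accuracy is offset by the small weight $1/d$ of each node.
The error is measured against walks from a root, which lets us handle arbitrary degrees without a factor $\epsilon^{-k}$.

\textbf{Remark.}
Our algorithms are not faster than the randomized ones, and their polynomial factors are too large for practical use.
Theorem~\ref{thm:rare} is efficient only when $g_H/t_T$ is not too small, a restriction that AGS shares.

\paragraph{Manuscript organization.}
Section~\ref{sec:halving} presents the halving step.
Section~\ref{sec:table} builds the table and proves Theorem~\ref{thm:rare} and Corollary~\ref{cor:jm}.
Section~\ref{sec:linear} proves Theorems~\ref{thm:all} and~\ref{thm:hom}, and Section~\ref{sec:dyn} proves Theorem~\ref{thm:dyn}.

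\subsection{Related work}
With randomness, the guarantee of Theorem~\ref{thm:all} follows from color coding~\cite{BCKLP,BLP} or from the uniform sampler of Bressan~\cite{B21}.
For a streaming version see~\cite{BCKS}.
Non-induced copies of patterns of bounded treewidth can be counted approximately with randomness~\cite{AR}, and balanced hash families derandomize this kind of counting~\cite{AG}.
The scheme of~\cite{JM} for induced subgraphs uses Karp--Luby sampling on top of the coloring.

The closest deterministic results concern dense graphs.
Duke, Lefmann and R\"odl~\cite{DLR} count the copies of a $k$-node graph $H$ within $\epsilon n^k$ using a regularity lemma.
Fox, Lov\'asz and Zhao~\cite{FLZ} reduced the time to $\epsilon^{-O_H(1)}n^2$, and note that the exponent of $1/\epsilon$ can be taken to be $9^{|H|}$.
Our table gives exponent $10$ for every $H$ (Corollary~\ref{cor:dense}), and our proofs use no regularity lemma.
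In dynamic graphs, exact counts can be maintained on classes of bounded expansion~\cite{DT}, and for four-node patterns with polynomial update time~\cite{HHH}.

The tools of Section~\ref{sec:halving} are known, and we prove them only for completeness.
Halving within small groups goes back to deterministic constructions in computational geometry~\cite{CM}.
Its versions for inner product spaces appear in~\cite{KL,DM,SDM}.
Deterministic resampling by inner products has been used in particle filters~\cite{LLB}.
Keeping \emph{random} samples in the cells of a tree-shaped computation is the basis of~\cite{Lind,MC}.
Our contributions are the inner product spaces that make these tools apply to subgraph counting, and the near-linear construction of Section~\ref{sec:linear}.

\subsection{Preliminaries and notation}
We let $G=(V,E)$ and $[k]=\{1,\dots,k\}$.
The adjacency matrix of $G$ is $A$, and $N(v)$ is the neighborhood of $v$.
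We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$, $\inj(F,G)$ for the number of injective ones, and $\ind(F,G)$ for the number of injective ones that also preserve non-edges.
Thus $\ind(H,G)=\aut(H)g_H$ and $\inj(T,G)=\aut(T)t_T$, where $\aut$ counts automorphisms.
A \emph{treelet} is a tree on at most $k$ nodes.
For a function $\mu\ge0$ on a finite set, $\mu(U)=\sum_{v\in U}\mu(v)$, and $L^2(\mu)$ has inner product $\langle\phi,\psi\rangle=\sum_v\mu(v)\phi(v)\psi(v)$.

We work on a RAM with $O(\log n)$-bit words and round accuracy parameters down to powers of two.
The proofs count arithmetic operations.
In our graph algorithms all numbers are rationals of $k^{O(1)}\log(n/\epsilon)$ bits, so one operation takes time polynomial in $k$ and $\log(1/\epsilon)$.
The bounds above absorb this factor.

\section{Greedy halving}\label{sec:halving}
Our substitute for a coin flip is the following rule.

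\begin{lemma}\label{lem:sign}
Let $(\phi_y)_{y\in Y}$ be vectors in a real inner product space, and let $Y$ be partitioned into at most $q$ classes.
Scan each class, and choose $\sigma_y\in\{\pm1\}$ so that $\sigma_y\sum_{y'}\sigma_{y'}\langle\phi_y,\phi_{y'}\rangle\le0$, where $y'$ ranges over the earlier members of the class of $y$. Then
\[
\Big\|\sum_y\sigma_y\phi_y\Big\|^2\le q\sum_y\|\phi_y\|^2 .
\]
\end{lemma}
\begin{proof}
Adding $\sigma_y\phi_y$ to the signed sum of its class increases the squared norm of that sum by at most $\|\phi_y\|^2$.
Now apply Cauchy--Schwarz to the sums of the classes.
\end{proof}

\begin{lemma}\label{lem:resample}
Let $p$ be a probability distribution on $C$ vectors $\phi_y$ of norm at most $1$, and let $K$ be a power of two.
With $O(CK^2)$ inner products and arithmetic operations one can find a list of $K$ of these vectors, possibly with repetitions, whose average is within distance $11/\sqrt K$ of $\sum_yp(y)\phi_y$.
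\end{lemma}
\begin{proof}
Let $L$ be the least power of two with $L\ge CK$.
Round each $Lp(y)$ up or down so that the sum stays $L$, and list $\phi_y$ that many times.
The average of this list is within $C/L\le1/\sqrt K$ of the target.

In round $t=0,1,\dots$ the list has length $L_t=L2^{-t}$, and we stop when $L_t=K$.
Pair up the entries and form the $L_t/2$ differences, each of norm at most $2$.
Split the differences into $q_t\le L_t/(2b_t)+1$ classes of size at most $b_t=\lceil K2^{t/2}\rceil$, and sign them by Lemma~\ref{lem:sign}.
From each pair keep the entry that receives the sign $+1$.
The average moves by $1/L_t$ times the signed sum, hence by at most
\[
\sqrt{2q_t/L_t}\le b_t^{-1/2}+\sqrt{2/L_t}.
\]
Summed over the rounds, this is at most $K^{-1/2}\big((1-2^{-1/4})^{-1}+(1-2^{-1/2})^{-1}\big)<10/\sqrt K$.
The cost is $O(\sum_tL_tb_t)=O(LK)$.
\end{proof}

\section{A deterministic treelet database}\label{sec:table}
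\subsection{Tree models}
We describe treelet sampling in an abstract form, since we need it in several settings.
A \emph{tree model} consists of a tree $T$ on $[k]$, finite domains $\Omega_1,\dots,\Omega_k$, and nonnegative weights $W_i$ on $\Omega_i$ and $W_{ij}$ on $\Omega_i\times\Omega_j$ for $ij\in E(T)$. Let
\[
W(x)=\prod_iW_i(x_i)\prod_{ij\in E(T)}W_{ij}(x_i,x_j),\qquad Z=\sum_xW(x).
\]
The \emph{size} $M$ of the model is $\sum_i|\Omega_i|$ plus the number of nonzero values of the $W_{ij}$, which are given as lists.
We are also given a \emph{test} $f_{ab}:\Omega_a\times\Omega_b\to\{0,1\}$ for every unordered pair of distinct $a,b\in[k]$, whether or not $ab$ is an edge of $T$.
We let $f(x)$ be the product of all the $f_{ab}(x_a,x_b)$.

\begin{theorem}\label{thm:table}
One can deterministically compute $\sum_xW(x)f(x)$ within additive error $\epsilon Z$, using $O(k^{11}\epsilon^{-10}M^2)$ arithmetic operations and evaluations of tests.
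\end{theorem}

\subsection{The build-up phase}
This subsection proves Theorem~\ref{thm:table}.
We compute $Z$ by dynamic programming and may assume $Z>0$.
Let $K$ be the least power of two with $K\ge(11k/\epsilon)^2$.

\paragraph{The table.}
We merge the leaves of $T$ into their neighbors, one at a time.
Let $T'$ be the remaining tree.
For $i\in T'$, let $S_i$ consist of $i$ and all nodes merged into it, so that the sets $S_i$ partition $[k]$.
For every $i\in T'$ and $v\in\Omega_i$ the table holds:
\begin{itemize}
\item a count $c_i(v)\ge0$;
\item if $c_i(v)>0$, a list $R_i(v)$ of $K$ assignments $y$ to $S_i$, all with $y_i=v$.
\end{itemize}
The table defines a distribution $\pi$ on full assignments.
First draw $(x_i)_{i\in T'}$ with probability $Z^{-1}\prod_{i\in T'}c_i(x_i)\prod_{ij\in E(T')}W_{ij}(x_i,x_j)$.
Then, independently for each $i\in T'$, draw a uniform entry of $R_i(x_i)$.
Initially $T'=T$, $c_i=W_i$, and $R_i(v)$ consists of $K$ copies of $v$, so that $\pi=W/Z$.

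\paragraph{Merging a leaf.}
Let $j$ be a leaf of $T'$ with neighbor $i$, and let $S=S_i\cup S_j$.
The new count at $i$ is
\[
c_i'(v)=c_i(v)\sum_uW_{ij}(v,u)c_j(u).
\]
This sums out $x_j$, so the law of the values on $T'-j$ does not change.
If $c_i'(v)>0$, define a distribution $p_v$ on assignments to $S$ as follows.
Choose $u$ with probability proportional to $W_{ij}(v,u)c_j(u)$, and join a uniform entry of $R_i(v)$ with a uniform entry of $R_j(u)$.
If $\pi(x_i=v)=0$ the new list is irrelevant, and we fill it with any element of $\supp p_v$.

Otherwise, condition $\pi$ on $x_i=v$.
The assignment $y$ to $S$ then has law $p_v$.
It is independent of the assignment $z$ to $[k]\setminus S$, whose law we call $\nu_v$.
Define vectors of $L^2(\nu_v)$ by
\[
\phi_y(z)=\prod_{\{a,b\}\subseteq S}f_{ab}(y_a,y_b)\prod_{a\in S,\,b\notin S}f_{ab}(y_a,z_b),
\qquad
\psi(z)=\prod_{\{a,b\}\cap S=\emptyset}f_{ab}(z_a,z_b).
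\]
They have norm at most $1$, and
\begin{equation}\label{eq:cond}
\E_\pi[f\mid x_i=v]=\Big\langle\sum_yp_v(y)\phi_y,\ \psi\Big\rangle .
\end{equation}
The new list $R_i(v)$ is obtained by applying Lemma~\ref{lem:resample} to $p_v$ and the vectors $\phi_y$.
Note that the algorithm never evaluates $\psi$.

\paragraph{Accuracy.}
The new table has the same marginal of $x_i$ and the same laws $\nu_v$.
So~\eqref{eq:cond} holds for it with $p_v$ replaced by the uniform distribution on the new list.
By Cauchy--Schwarz, one merge changes $\E_\pi f$ by at most $11/\sqrt K\le\epsilon/k$.
After $k-1$ merges a single node $i$ remains, and we output
\[
Z\,\E_\pi f=\sum_v\frac{c_i(v)}K\sum_{y\in R_i(v)}f(y),
\]
which is within $\epsilon Z$ of the target.

\paragraph{Running time.}
For two assignments $y,y'$ to $S$ and for $b\notin S$, let
$\gamma_b(u)=\prod_{a\in S}f_{ab}(y_a,u)f_{ab}(y'_a,u)$.
Then $\langle\phi_y,\phi_{y'}\rangle$ is the product of the tests inside $y$, the tests inside $y'$, and
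\begin{equation}\label{eq:kernel}
\E_{z\sim\nu_v}\prod_{b\notin S}\gamma_b(z_b).
\end{equation}
To compute~\eqref{eq:kernel}, tabulate the functions $\gamma_b$.
For each $h\in T'\setminus\{i,j\}$ and $u\in\Omega_h$ with $c_h(u)>0$, multiply $c_h(u)$ by the average of $\prod_{b\in S_h}\gamma_b$ over $R_h(u)$.
Now~\eqref{eq:kernel} is the ratio of two total weights of the tree $T'-j$ with $x_i=v$, one with the modified counts and one with the original counts.
Both are computed by dynamic programming.
Thus an inner product costs $O(kKM)$ operations.

Each edge of $T$ is merged once, so the supports of all the distributions $p_v$ have total size at most $MK^2$.
Lemma~\ref{lem:resample} therefore requests $O(MK^4)$ inner products in all, and the total cost is $O(kK^5M^2)$.
This proves Theorem~\ref{thm:table}.\qed

\medskip
The lists carry no weights, and each count is a sum of products of at most $2k$ input weights.
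So if the input weights are $b$-bit integers over a common $b$-bit denominator, all numbers have $O(k(b+\log(MK)))$ bits.

\begin{corollary}\label{cor:dense}
For every $k$-node graph $H$, one can deterministically compute $\ind(H,G)$ within $\epsilon n^k$ using $O(k^{13}\epsilon^{-10}n^2)$ arithmetic operations. The same holds for $\inj(H,G)$.
\end{corollary}
\begin{proof}
Take a star whose center has a one-element domain and whose $k$ leaves have domain $V$, with all weights $1$.
Then $Z=n^k$ and $M=O(kn)$.
The test for two leaves checks that their values are distinct and have the required adjacency. The other tests are identically $1$.
\end{proof}

\subsection{Counting rare graphlets}
To sample only injective maps we need colorings.
We use almost $k$-wise independent sample spaces~\cite{NN,AGHP}, in the following form.
Let $q$ be a power of two and $\beta\in(0,1)$.
In time $n(q^k\beta^{-1}\log n)^{O(1)}$ one can construct a multiset $\mathcal C$ of $(q^k\beta^{-1}\log n)^{O(1)}$ maps $V\to[q]$ such that any $k$ distinct nodes receive any $k$ prescribed colors in a fraction $q^{-k}\pm\beta$ of the maps.

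\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Let $H$ and $T$ have node set $[k]$.
Let $q\in[k,2k)$ be a power of two, $\eta=\epsilon/(3\,k!)$, and $\beta=\eta q^{-k}$.
Say that $x\in V^k$ \emph{respects} $c\in\mathcal C$ if $c(x_i)=i$ for all $i$.
An injective $x$ respects a fraction $(1\pm\eta)q^{-k}$ of the maps, and any other $x$ respects none.

For (a), given $c$, take the model on $T$ with $\Omega_i=c^{-1}(i)$, $W_i=1$ and $W_{ij}=A$.
It has size $O(n+m)$, and its total weight $Z_c$ counts the homomorphisms of $T$ that respect $c$.
Let $f_{ab}(u,v)=1$ when $uv\in E$ and $ab\in E(H)$ are both true or both false. A test takes time $O(\log n)$.
Let $\hat Z_c$ be the output of Theorem~\ref{thm:table} with accuracy $\eta$. Then
\[
\Big|\frac{q^k}{|\mathcal C|}\sum_c\hat Z_c-\ind(H,G)\Big|
\le\eta\ind(H,G)+\eta(1+\eta)\inj(T,G)\le3\eta\inj(T,G)\le\epsilon t_T .
\]
Dividing by $\aut(H)$ gives $\hat g_H$.

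For (b), find in time $k^{O(k)}$ a tree decomposition of $T$ of width at most $w$ with between $2$ and $k+1$ bags, and use it as the tree of the model.
The domain of a bag consists of its maps to $V$ that respect the colors and preserve the edges of $T$.
Node weights are $1$, and edge weights indicate agreement on common nodes.
The test for two bags checks, as above, every pair of nodes in their union.
The model has size $O(kn^{2w+2})$, and the rest of the proof is unchanged.

For the last claim, the exact values $Z_c$ give $\inj(T,G)$ within a factor $1\pm\eta$, hence a number $\bar t\in[t_T,2t_T]$.
Run the algorithm with accuracy $\epsilon'=1/2,1/4,\dots$ until $\epsilon'\bar t\le\epsilon\hat g_H/2$.
At that point $|\hat g_H-g_H|\le\epsilon\hat g_H/2$, which implies $|\hat g_H-g_H|\le\epsilon g_H$.
The stopping condition holds as soon as $\epsilon'\bar t\le\epsilon g_H/4$.
\end{proof}

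\begin{proof}[Proof of Corollary~\ref{cor:jm}]
We must estimate $Q=\sum_{H\in\mathcal P}\aut(H)g_H$.
Every $H\in\mathcal P$ contains an edge-minimal $T\in\mathcal P$.
Since $\mathcal P$ is closed under adding edges, $t_T\le\inj(T,G)\le Q$.
Apply Theorem~\ref{thm:rare}(b) to each $H$ with accuracy $\epsilon/(k!\,2^{k^2})$.
\end{proof}

\section{Counting all graphlets in near-linear time}\label{sec:linear}
We first treat $2$-connected patterns, then connected ones, and then arbitrary degrees.
Until Subsection~\ref{sub:degrees}, the graph $G$ has no isolated nodes and has maximum degree at most an integer $d$.
Note that $d$ can be large.

\subsection{Weighted blocks}
Let $B$ be a single edge or a $2$-connected graph, with at most $k$ nodes and a root $r$.
A \emph{weighting} $\mu$ gives a function $\mu_j:V\to\mathbb R_{\ge0}$ for each node $j$ of $B$, where $\mu_r$ takes values in $\{0,1\}$. Let
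\[
\tau_\mu(v)=\sum_{x\,:\,x_r=v}\ \prod_{ij\in E(B)}A(x_i,x_j)\prod_{j\in B}\mu_j(x_j).
\]
We are given $\omega:V\to\mathbb R_{\ge0}$ with $\omega(V)\le1$, and we measure errors by $\|\tau\|_\omega=\sum_v\omega(v)|\tau(v)|$.
Our first goal is the following.

\begin{lemma}\label{lem:block}
Suppose $\mu_r=1$ and $\mu_j\le1/d$ for all $j\ne r$.
For $\delta\in(0,1)$, one can compute $\hat\tau:V\to[0,1]$ with $\|\hat\tau-\tau_\mu\|_\omega\le\delta$ using $(k/\delta)^{O(1)}m\log(2d)$ operations.
The values of $\hat\tau$ are dyadic rationals of $O(\log(k/\delta))$ bits.
\end{lemma}

If $B$ is an edge, we compute $\tau_\mu$ exactly and round it. So let $B$ be $2$-connected.

Call $\mu$ \emph{bounded} if $\mu_j(N(v))\le1$ whenever $j\ne r$, $ij\in E(B)$ and $v\in\supp\mu_i$.
The weighting in Lemma~\ref{lem:block} is bounded.
For $j\neq r$, call $\mu$ \emph{$\Gamma$-sparse at $j$} if $|N(v)\cap\supp\mu_j|\le\Gamma$ whenever $ij\in E(B)$ and $v\in\supp\mu_i$.

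\begin{lemma}\label{lem:ext}
Let $\mu$ be bounded, let $B'$ be a connected subgraph of $B$, and let $r\in S\subseteq V(B')$.
Fix $x_i\in\supp\mu_i$ for $i\in S$.
The sum of $\prod_{j\in V(B')\setminus S}\mu_j(x_j)$ over all extensions to a homomorphism of $B'$ is at most $1$.
In particular, $0\le\tau_\mu\le1$.
\end{lemma}
\begin{proof}
Order the nodes of $B'$, starting with $S$, so that each node outside $S$ has an earlier neighbor.
Keep one such edge for each of these nodes and drop all other constraints.
Sum out the nodes in reverse order. By boundedness each sum is at most $1$.
\end{proof}

\subsection{Thinning the nodes}
The next lemma is the core of the algorithm.
It replaces the candidates for one node of $B$ by a sparse subset.

\begin{lemma}\label{lem:thin}
Let $\mu$ be bounded, let $j\ne r$ satisfy $\mu_j\le1/d$, and let $0<\eta\le1/(k+1)$.
With $O(k^2m(\log(2d)+\eta^{-4}))$ operations one can compute a bounded weighting $\mu'$ such that
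\begin{enumerate}
\item[(i)] $\supp\mu'_j\subseteq\supp\mu_j$, and $\mu'_i\le\mu_i$ for all $i\ne j$;
\item[(ii)] $\mu'$ is $2^{10}\eta^{-4}$-sparse at $j$;
\item[(iii)] $\|\tau_{\mu'}-\tau_\mu\|_\omega\le2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The vectors.}
Let $I$ be the set of neighbors of $j$ in $B$.
The graph $B-j$ is connected.
For $i\in I$ take a shortest path $Q_i$ from $r$ to $i$ in $B-j$, and let
\[
\pi_i(v)=\sum_{x\,:\,x_i=v}\omega(x_r)\prod_{ab\in E(Q_i)}A(x_a,x_b)\prod_{a\in Q_i}\mu_a(x_a),
\]
where $x$ ranges over the assignments to $Q_i$.
These functions take $O(k^2m)$ operations to compute, and $\pi_i(V)\le1$ by Lemma~\ref{lem:ext}.
Let $i_0\in I$ have the shortest of these paths.
Then $Q_{i_0}$ contains no other node of $I$, and $i_0=r$ if $r\in I$.
Let $\nu_{i_0}=\pi_{i_0}$, and $\nu_i=\mu_i$ for $i\in I\setminus\{i_0\}$. Define
\[
\nu(z)=\prod_{i\in I}\nu_i(z_i)\quad(z\in V^I),
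\qquad
\lambda(v)=\frac d{2m}+\frac1{|I|}\sum_{i\in I}\pi_i(v)\quad(v\in V).
\]
Let $h=d\mu_j\le1$ and $Y_0=\supp\mu_j$.
To $y\in Y_0$ we associate the vector
\[
\Phi_y=(\phi_y,\mathbf 1_{N(y)})\in L^2(\nu)\oplus L^2(\lambda),
\qquad
\phi_y(z)=h(y)\prod_{i\in I}A(y,z_i).
\]
The first component will control the count, and the second the degrees. We have
\begin{equation}\label{eq:inner}
\langle\Phi_y,\Phi_{y'}\rangle=h(y)h(y')\prod_{i\in I}\nu_i\big(N(y)\cap N(y')\big)+\lambda\big(N(y)\cap N(y')\big).
\end{equation}
By boundedness, $\|\Phi_y\|^2\le\pi_{i_0}(N(y))+\lambda(N(y))$.
Every node lies in at most $d$ neighborhoods, and the degrees sum to $2m$. Hence
$\frac1d\sum_{y\in Y_0}\|\Phi_y\|^2\le3$.

\medskip\noindent\emph{The halving rounds.}
Let $\theta=2^{-9}\eta^4$ and $a_t=2^t/d$.
We construct sets $Y_0\supseteq Y_1\supseteq\cdots$, stopping at the first $t$ with $a_t\ge\theta$.
Write $X_t=a_t\sum_{y\in Y_t}\Phi_y$. We claim that throughout
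\begin{equation}\label{eq:inv}
a_t\sum_{y\in Y_t}\|\Phi_y\|^2\le3,\qquad\|X_t-X_0\|\le\eta^2 .
\end{equation}
In round $t$, let $q_t$ be the largest power of two not exceeding $\max(1,\theta2^{-t/2}/a_t)$.
Partition $Y_t$ into at most $q_t$ classes, as described below, and choose signs by Lemma~\ref{lem:sign}.
The signs split $Y_t$ in two parts. Let $Y_{t+1}$ be the part with the smaller sum of $\|\Phi_y\|^2$.
This preserves the first inequality.
Moreover $X_{t+1}-X_t=\pm a_t\sum_{y\in Y_t}\sigma_y\Phi_y$, so
\[
\|X_{t+1}-X_t\|\le\sqrt{3a_tq_t}\le\sqrt{3a_t}+\sqrt{3\theta}\,2^{-t/4}.
\]
The $a_t$ double, and they are below $\theta$ in every round that is executed.
The two geometric series therefore sum to at most $17\sqrt\theta\le\eta^2$. This proves~\eqref{eq:inv}.

\medskip\noindent\emph{The classes and the running time.}
Let $n_t(v)=|N(v)\cap Y_t|$, so that the second component of $X_t$ is $a_tn_t$.
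Since $\lambda\ge d/2m$, the first inequality in~\eqref{eq:inv} gives
\[
\sum_{y\in Y_t}d_y\le6m2^{-t}.
\]
With respect to the constant weight $d/2m$, the function $a_0n_0$ has norm at most $1$.
By the second inequality in~\eqref{eq:inv}, the function $a_tn_t$ has norm at most $2$. That is,
\[
\sum_vn_t(v)^2\le\frac{8m}{2^ta_t}.
\]
A \emph{collision} is a node $v$ together with two distinct neighbors of $v$ that lie in the same class.
Start with the single class $Y_t$, and split every class in two, $\log_2q_t$ times.
To split a class, scan it and put each $y$ on the side where it creates fewer collisions with the nodes already placed.
This at least halves the number of collisions.
With two counters at each node $v$, reset after each class, placing $y$ costs $O(d_y)$.
As $q_t\le d$, the partition costs $O(m2^{-t}\log(2d))$ operations.
As $q_t\ge\theta2^{-t/2}/(2a_t)$, the number of collisions left is at most
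\[
\frac1{q_t}\sum_vn_t(v)^2\le\frac{16m}\theta\,2^{-t/2}.
\]
By~\eqref{eq:inner}, two distinct members of a class are orthogonal unless they share a collision.
We list the collisions of a class by grouping its edges by their other endpoint, and accumulate the sums in~\eqref{eq:inner}.
This gives all norms and all nonzero inner products within classes, with $O(k)$ operations per edge and per collision.
Summing over $t$ gives the stated running time.

\medskip\noindent\emph{The new weighting.}
Let $Y,a,X$ be the final values of $Y_t,a_t,X_t$, and let
\[
U=\{v:a|N(v)\cap Y|>1+\eta\}.
\]
Since $a_0n_0\le1$, we have $\eta^2\lambda(U)\le\|X-X_0\|^2\le\eta^4$.
Hence $\sum_{i\in I}\pi_i(U)\le k\eta^2$.
Obtain $\mu^\circ$ from $\mu$ by setting $\mu_i$ to zero on $U$ for all $i\in I$.
Obtain $\mu'$ from $\mu^\circ$ by replacing $\mu_j$ with $ah\mathbf 1_Y/(1+\eta)$.
Property (i) is clear.
Every $v\notin U$ has $\mu'_j(N(v))\le1$ and $|N(v)\cap Y|\le2/\theta$.
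Together with (i), this shows that $\mu'$ is bounded and satisfies (ii).

\medskip\noindent\emph{The error.}
Lemma~\ref{lem:ext}, with $S=V(Q_i)$, shows that the homomorphisms with $x_i\in U$ contribute at most $\pi_i(U)$ to $\|\tau_\mu\|_\omega$. Therefore
$\|\tau_\mu-\tau_{\mu^\circ}\|_\omega\le k\eta^2$.

Next let $s(v)$ be the sign of $\tau_{\mu^\circ}(v)-(1+\eta)\tau_{\mu'}(v)$. For $z\in V^I$ let
\[
\Psi(z)=\sum_x s(x_r)\,\omega(x_r)\prod_{i\ne j}\mu_i^\circ(x_i),
\]
where $x$ ranges over the homomorphisms of $B-j$ that agree with $z$ on $I$. Then
\begin{equation}\label{eq:dual}
\|\tau_{\mu^\circ}-(1+\eta)\tau_{\mu'}\|_\omega
=\sum_z\Psi(z)\Big(a_0\sum_{y\in Y_0}\phi_y(z)-a\sum_{y\in Y}\phi_y(z)\Big).
\end{equation}
We apply Lemma~\ref{lem:ext} to $B-j$ twice.
With $S=\{r\}$ it gives $\sum_z|\Psi(z)|\le1$.
With $S=V(Q_{i_0})\cup I$, followed by summation over the values on $Q_{i_0}-i_0$, it gives $|\Psi(z)|\le\nu(z)$.
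Let $\psi=\Psi/\nu$, with $\psi=0$ where $\nu=0$.
In $L^2(\nu)$ we then have $\|\psi\|^2\le\sum_z|\Psi(z)|\le1$.
The right side of~\eqref{eq:dual} is the inner product of $\psi$ with the first component of $X_0-X$, so it is at most $\eta^2$.

Finally $\|\eta\tau_{\mu'}\|_\omega\le\eta$.
The total error is at most $(k+1)\eta^2+\eta\le2\eta$.
\end{proof}

\subsection{Counting locally}
After thinning, all relevant degrees are at most some $\Gamma=(k/\delta)^{O(1)}$.
Enumerating the homomorphisms at a root would still cost $\Gamma^{k-1}$.
Instead we show that nearly all of their weight lies on few nodes, and apply Theorem~\ref{thm:table} to those nodes.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $\eta$ be a power of two in $[\delta/(8k^2),\delta/(4k^2)]$ and let $\Gamma=2^{10}\eta^{-4}$.
Apply Lemma~\ref{lem:thin} to each $j\ne r$ in turn.
By (i), each application preserves the hypothesis for the later nodes and the sparsity at the earlier ones.
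At the cost of an error $2k\eta$, we may thus assume that $\mu$ is bounded and $\Gamma$-sparse at every $j\ne r$.
We store the lists $N(u)\cap\supp\mu_j$ for all $u$ and $j$.

If $\mu_r(v)=0$ then $\tau_\mu(v)=0$. So fix $v\in\supp\mu_r$, and fix $j\ne r$.
Since $B$ is $2$-connected, it has a cycle $r=c_0,c_1,\dots,c_\ell=r$ with $j=c_s$ for some $0<s<\ell$.
Let $p_0=\mathbf 1_{\{v\}}$, and for $t=1,\dots,s$ let
\[
\rho_t(y)=p_{t-1}(N(y)),\qquad
\Lambda_t=\{y\in\supp\mu_{c_t}:\rho_t(y)\ge\eta\},\qquad
p_t=\mu_{c_t}\rho_t\mathbf 1_{\Lambda_t}.
\]
By boundedness, $p_t(V)\le1$ for all $t$.
By sparsity, $\rho_t(\supp\mu_{c_t})\le\Gamma$, so $|\Lambda_t|\le\Gamma/\eta$.
Using the stored lists, each step takes $O(\Gamma^2/\eta)$ operations.
Set $\Omega_j=\Lambda_s$.

We claim that the homomorphisms with $x_r=v$ and $x_j\notin\Omega_j$ contribute at most $k\eta$ to $\tau_\mu(v)$.
Group them by the first $t$ with $x_{c_t}\notin\Lambda_t$.
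Sum out the nodes off the cycle by Lemma~\ref{lem:ext}, and drop the chords.
For a given value $x_{c_t}\in\supp\mu_{c_t}$, the sum over the values of $c_1,\dots,c_{t-1}$ equals $\rho_t(x_{c_t})$, which is less than $\eta$.
The remaining nodes $c_t,\dots,c_{\ell-1}$ form a path attached to $r$ from the other side.
By Lemma~\ref{lem:ext} their sum is at most $1$. This proves the claim.

Restricting every $x_j$ to $\Omega_j$ therefore changes $\tau_\mu(v)$ by at most $k^2\eta$.
Take the tree model on a spanning tree of $B$ with these domains, with $\Omega_r=\{v\}$, $W_j=\mu_j$ and $W_{ij}=A$.
The tests check the remaining edges of $B$, using the stored lists.
The model has size $O(k\Gamma^2/\eta^2)$, and $Z\le1$ by Lemma~\ref{lem:ext}.
So Theorem~\ref{thm:table} computes the restricted sum within $\eta$ with $(k/\delta)^{O(1)}$ operations.
Clip the result to $[0,1]$ and round it to a multiple of $\eta$.

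There are at most $2m$ roots $v$, and the total error is at most $(2k+k^2+2)\eta\le\delta$.
\end{proof}

\subsection{Connected patterns}
\begin{lemma}\label{lem:conn}
Let $F$ be a connected graph on $[k]$, let $r\in[k]$, and let $U_1,\dots,U_k\subseteq V$.
The number of homomorphisms $x$ from $F$ to $G$ with $x_i\in U_i$ for all $i$ can be computed within $\delta|U_r|d^{k-1}$ using $(k/\delta)^{O(1)}m\log(2d)$ operations.
\end{lemma}
\begin{proof}
We may assume $U_r\ne\emptyset$.
Decompose $F$ into its blocks, that is, its maximal $2$-connected subgraphs and its bridges.
There are fewer than $k$ of them.
Root each block $B$ at its node $r_B$ closest to $r$.
Every $j\ne r$ is a non-root node of exactly one block $B$, and $\dist(r,j)=\dist(r,r_B)+\dist(r_B,j)$.
Working towards $r$, define
\[
h_i=\mathbf 1_{U_i}\prod_{B\,:\,r_B=i}\tau_B,
\]
where $\tau_B$ is the function $\tau_\mu$ of the block $B$ for $\mu_{r_B}=1$ and $\mu_j=h_j/d$.
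All these functions take values in $[0,1]$, and the number we want is $d^{k-1}h_r(V)$.

Let $P=A/d$ and $\omega_i=P^{\dist(r,i)}\mathbf 1_{U_r}/|U_r|$, so that $\omega_i(V)\le1$.
We compute $\hat h_i$ by the same recursion.
In place of $\tau_B$ we use the output $\hat\tau_B$ of Lemma~\ref{lem:block} for $\mu_j=\hat h_j/d$, $\omega=\omega_{r_B}$ and accuracy $\delta/k$.
Let $\tilde\tau_B$ be the exact function for these weights.
For numbers in $[0,1]$ we have $|\prod\hat h_j-\prod h_j|\le\sum|\hat h_j-h_j|$.
Keeping only the edges of a breadth-first tree of $B$, we get, pointwise,
\[
|\tilde\tau_B-\tau_B|\le\sum_{j\in B-r_B}P^{\dist(r_B,j)}|\hat h_j-h_j|.
\]
Let $\err_i=\|\hat h_i-h_i\|_{\omega_i}$. Since $P$ is symmetric,
\[
\err_i\le\sum_{B\,:\,r_B=i}\Big(\frac\delta k+\sum_{j\in B-i}\err_j\Big).
\]
Unrolling gives $\err_r\le\delta$.
Both $h_r$ and $\hat h_r$ vanish outside $U_r$, so $|\hat h_r(V)-h_r(V)|\le\delta|U_r|$.
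\end{proof}

\subsection{Arbitrary degrees}\label{sub:degrees}
We now drop the assumptions on $G$.
What matters here is that the error in Lemma~\ref{lem:conn} is proportional to $|U_r|$, and not to $n$.

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Let $\Delta_0=0$, $\Delta_1=1$, and $\Delta_s=\lceil(1+1/k)\Delta_{s-1}\rceil$ for $s\ge2$.
Let $V_s=\{v:\Delta_{s-1}<d_v\le\Delta_s\}$ be the set of nodes of \emph{level} $s$.
For $v\in V_s$ we have $\Delta_s\le(1+1/k)d_v$, hence
\begin{equation}\label{eq:levels}
\sum_s|V_s|\Delta_s^{k-1}\le3D_k .
\end{equation}
The level of an edge is the larger of the levels of its ends.
Let $\delta=\epsilon/(3k^3)$.
Let $G_s$ be the graph formed by the edges whose level $s'$ satisfies $\delta\Delta_s\le\Delta_{s'}\le\Delta_s$.
It has maximum degree at most $\Delta_s$, and each edge of $G$ belongs to $O(k\log(1/\delta))$ of these graphs.

A homomorphism has \emph{type} $(s,r)$ if $s$ is the largest level in its image and $r\in[k]$ is the first node mapped to level $s$.
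Consider those of type $(s,r)$ that map a given edge $ij$ of $F$ outside $G_s$.
Both $x_i$ and $x_j$ then have degree below $\delta\Delta_s$.
Choosing the images along a spanning tree of $F$ that contains $ij$ and is rooted at $r$, we see that there are at most $\delta|V_s|\Delta_s^{k-1}$ such homomorphisms.

It remains to count the homomorphisms of type $(s,r)$ into $G_s$.
We apply Lemma~\ref{lem:conn} to $G_s$ with $d=\Delta_s$.
The set $U_i$ consists of the nodes of $G_s$ of level below $s$ if $i<r$, of level $s$ if $i=r$, and of any level if $i>r$.
The total error for one type is at most $k^2\delta|V_s|\Delta_s^{k-1}$.
By~\eqref{eq:levels}, the sum over all types is at most $3k^3\delta D_k=\epsilon D_k$.
The graphs $G_s$ have $O(mk\log(1/\delta))$ edges in total, which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Delete the components of $G$ with fewer than $k$ nodes. This changes no $g_H$.
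Now every node $v$ lies in at least $(d_v/k)^{k-1}$ connected $k$-node sets.
Indeed, it lies in at least one, and in at least $\binom{d_v}{k-1}$.
Summing over $v$ gives
\begin{equation}\label{eq:Dk}
D_k\le k^kg .
\end{equation}
We use two standard identities~\cite[Section 5.2]{Lov}. For graphs on $[k]$,
\[
\ind(H,G)=\sum_{H'\supseteq H}(-1)^{|E(H')\setminus E(H)|}\inj(H',G),
\qquad
\inj(H',G)=\sum_\rho\alpha_\rho\hom(H'/\rho,G).
\]
Here $\rho$ ranges over the partitions of $[k]$ and $\alpha_\rho=\prod_{S\in\rho}(-1)^{|S|-1}(|S|-1)!$, so that $\sum_\rho|\alpha_\rho|=k!$.
Let $H$ be connected.
A quotient $H'/\rho$ with a loop contributes zero.
Any other quotient is a connected graph on $\ell$ nodes with $2\le\ell\le k$, and $D_\ell\le D_k$.
Estimate each term by Theorem~\ref{thm:hom} with accuracy $\epsilon'=\epsilon/(2^{k^2}k!\,k^k)$.
There are at most $2^{k^2}$ pairs $(H,H')$, so by~\eqref{eq:Dk} the errors sum to at most $2^{k^2}k!\,\epsilon'D_k\le\epsilon g$.
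\end{proof}

\section{Evolving graphs}\label{sec:dyn}
A few updates can change the graphlet distribution completely, for instance by removing the edges of a hub.
So recomputing everything every $\epsilon m$ updates does not work.
We recompute each range of degrees on its own schedule.

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
We first maintain the union of the components with at least $k$ nodes.
An update changes this graph by $O(k^2)$ edges.
They are found by searches from the two endpoints, stopped after $k$ nodes.
By the proof of Theorem~\ref{thm:all}, it now suffices to maintain $\hom(F,G)$ within $\epsilon'D_\ell$, where $F$ is a connected graph on $\ell$ nodes, $2\le\ell\le k$, and $\epsilon'=2^{-O(k^2)}\epsilon$.
Nodes and edges are kept in balanced search trees.

\medskip\noindent\emph{Labels.}
Every node has a label $s(v)$, initially $1$.
Between updates we keep $2^{s(v)-3}\le d_v\le2^{s(v)}$ whenever $d_v>0$.
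If an update would violate this at $v$, we delete the edges at $v$, set $s(v)=\lceil\log_2d_v\rceil+1$ for the new degree, and insert the edges of the updated graph again.
The next relabeling of $v$ costs $O(2^{s(v)})$ such \emph{elementary} updates and comes after $\Omega(2^{s(v)})$ updates at $v$.
So there are $O(1)$ elementary updates per update, amortized, and $d_v\le2^{s(v)}$ holds at all times.

\medskip\noindent\emph{Ranges.}
The level of an edge is the larger label of its ends.
Let $L=\lceil\log_2(2\ell^38^\ell/\epsilon')\rceil$.
Let $G_s$ consist of the edges with level in $[s-L,s]$, let $m_s$ be their number, and let $G_s^-$ consist of those with level below $s$. Put
\[
Z_s=\hom(F,G_s)-\hom(F,G_s^-).
\]
A homomorphism whose largest label is $s$ is counted once in $\sum_{s'}Z_{s'}$, unless it uses an edge of level below $s-L$, in which case it is missed.
The spanning tree argument in the proof of Theorem~\ref{thm:hom} bounds the number of missed homomorphisms by
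\[
\ell^32^{-L}\sum_{v\,:\,d_v>0}2^{s(v)(\ell-1)}\le\ell^32^{-L}8^\ell D_\ell\le\epsilon'D_\ell/2 .
\]

\medskip\noindent\emph{Recomputation.}
Let $\gamma=\epsilon'/\big(8\ell^2(L+1)2^{L\ell}8^\ell\big)$, and let $\bar m_s$ be the value of $m_s$ when $Z_s$ was last estimated.
As soon as $G_s$ has received more than $\gamma\bar m_s$ elementary updates, we estimate both terms of $Z_s$ again, by Theorem~\ref{thm:hom} with accuracy $\gamma$, ignoring isolated nodes.
Since $G_s$ has maximum degree at most $2^s$, the new estimate has error at most $4\gamma\bar m_s2^{s(\ell-2)}$.
An elementary update changes $Z_s$ by at most $\ell^22^{s(\ell-2)}$.
Also $\bar m_s\le2m_s$ between recomputations.
So the error on $Z_s$ is always at most $4\ell^2\gamma m_s2^{s(\ell-2)}$.
Each edge lies in $L+1$ ranges. Charging it to its end of larger label gives
\[
\sum_sm_s2^{s(\ell-2)}\le(L+1)2^{L\ell}\sum_{v\,:\,d_v>0}d_v(8d_v)^{\ell-2}\le(L+1)2^{L\ell}8^\ell D_\ell .
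\]
By the choice of $\gamma$, the errors sum to at most $\epsilon'D_\ell/2$.

Charging each recomputation to the updates that caused it, an elementary update costs $(L+1)(k/\gamma)^{O(1)}\log n$.
Finally, $1/\gamma=2^{O(k^3)}\epsilon^{-O(k)}$, and there are $2^{O(k^2)}$ patterns $F$.
\end{proof}

\section{Conclusions}
For fixed $k$ and $\epsilon$, the graphlet distribution of any graph can be approximated without randomness, at a cost of one logarithmic factor over reading the input.
The finer guarantee of adaptive treelet sampling can also be met deterministically, but our algorithm for it is quadratic in the size of the graph.
We do not know whether near-linear time is possible there.
Two further questions are whether the dependence on $\epsilon$ can approach the $\epsilon^{-2}$ of sampling, and whether its exponent in Theorem~\ref{thm:dyn} can be made independent of $k$.

\end{document}
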